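# Bid or Ask? Worst-Case Marginals in Martingale Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bid–Ask Martingale Optimal Transport (BAMOT), a convex vanilla claim is priced under the ask marginal and a concave one under the bid. We ask which path-dependent claims can likewise be priced by choosing a side of the market at a given maturity. We classify all such continuous payoffs, for any number of maturities, even when the side may depend on the market. At a non-terminal maturity, a side exists only if the payoff decouples the past from the future. Hence BAMOT always reduces to classical transport between bid or ask marginals only for claims that vanilla options and the underlying replicate. The failure also occurs in standard markets. For an Asian call with $N\ge2$ fixings, all $2^N$ choices of sides give strictly too low a price under regularity conditions satisfied by Black–Scholes quotes. In particular, the frictionless robust price of an Asian call can be raised by lowering call prices. Across markets, the best choice of sides can be off by an unbounded factor for Asian calls, and by a sharp factor of two for at-the-money forward start calls.

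## 1 Introduction

Martingale Optimal Transport (MOT) [3] assigns to a claim $h(X_1,\dots,X_N)$ and marginals $\mu=(\mu_1,\dots,\mu_N)$ the price
$$V(\mu)=\sup\{\mathbb E_{\mathbb Q}[h] \mid \mathbb Q \text{ martingale measure},\ \mu_i^{\mathbb Q}=\mu_i \text{ for all } i\}.$$
Liang, Nutz, Sheng and Tissot-Daguette [10] account for option spreads through bid and ask marginals. Writing $\preceq$ for the convex order, their BAMOT price is
$$P(h)=\sup\{V(\mu)\mid \mu_i^{\rm b}\preceq\mu_i\preceq\mu_i^{\rm a}\text{ for all } i\}.\tag{1.1}$$
This note concerns the marginals that attain the supremum.

### 1.1 Choosing a Side

For one maturity, [10] notes that the ask marginal attains (1.1) if $h$ is convex, and the bid marginal does if $h$ is concave. It is tempting to treat exotic claims in the same way. One would decide for each maturity whether the claim is long or short volatility, take the ask or the bid accordingly, and solve a classical MOT problem. An Asian call would then be priced at the ask throughout. A forward start call would be priced at the bid on its start date and at the ask on its expiry.

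This rule gives a lower bound for $P(h)$. We ask when it is exact.

### 1.2 Contributions

Theorem 3.1 determines, for each date $i$, all continuous payoffs for which the bid or the ask is a worst-case $i$-th marginal in every market. Up to trading gains, they form two families:
$$f(x_1,\dots,x_i)+g(x_{i+1},\dots,x_N),\qquad f\text{ convex in }x_i,$$
$$f(x_1,\dots,x_{i-1})+\psi(x_i)+g(x_{i+1},\dots,x_N),\qquad \psi\text{ concave}.$$
The first is priced at the ask and the second at the bid. Thus no convexity or supermodularity assumption helps once the payoff links the dates up to $i$ with later ones. The proof shows that any such link produces an optimal static hedge that is neither convex nor concave.

The markets used in that proof are discrete, so we next consider markets with atomless marginals of full support. Theorem 4.2 shows that for Asian options the rule fails in *every* such market with positive bid–ask and calendar spreads, for every choice of sides and every positive strike. Theorem 4.4 treats the at-the-money forward start call. With flat Black–Scholes quotes, no choice of sides is exact once $T_2\ge4T_1$. Section 5 measures how large the error can be.

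### 1.3 Related Literature

The closest result is due to Bäuerle and Schmithals [2]. They consider two dates and exact call prices at finitely many strikes, with the strikes of the second date among those of the first. They prove that the largest consistent marginals are the worst case for every directionally convex payoff, including the Asian call [2, Theorem 4.9]. Our results show that this conclusion does not extend to bid–ask spreads. Their Theorem 4.2, on payoffs convex in the last variable, contains the easy argument for the ask side in our Theorem 3.1.

Other known results also suggest pricing at the ask. Convex claims are monotone in volatility in one-dimensional diffusion models [8], and so are Asian calls in the Black–Scholes model [7]. The comonotonic bound for Asian calls [12], which ignores the martingale constraint, increases with call prices.

For fixed marginals at two dates, optimal couplings are described in [13] for Asian options and in [9] for the forward start straddle. The monotone structure used in Section 4.2 goes back to [9]. For one date, the extreme points of a convex order interval are characterized in [1]. Our Lemma 4.1 adapts the monotonicity principle of [4] and the limiting arguments for dual sequences in [5, 11].

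### 1.4 Notation

The spot $x_0>0$ is fixed, and all marginals are laws on $\mathbb R_+=[0,\infty)$ with mean $x_0$. The call price function of $\mu_i$ is $c_i(k)=\int(x-k)^+\mu_i(dx)$, and $c_i^{\rm b},c_i^{\rm a}$ are defined likewise. Convex order is the pointwise order of call prices. By Strassen's theorem [14], it is equivalent to the existence of a martingale coupling.

Let $\mathcal C_L$ denote the continuous functions of linear growth. We write $x_{\le i}=(x_1,\dots,x_i)$, and similarly $x_{<i}$ and $x_{>i}$. A function has a *convex kink* at a point if its right derivative there is strictly larger than its left derivative, and a *concave kink* if it is strictly smaller.

**Organization.** Section 2 fixes the setting, and Section 3 proves the classification. Section 4 treats regular markets, Section 5 gives examples, and Section 6 concludes. Appendix A proves a technical lemma.

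## 2 Sides and Corners

A *market* consists of bid and ask marginals with $\mu_i^{\rm b}\preceq\mu_j^{\rm a}$ for $i\le j$. A *corner* is a vector $\mu$ with $\mu_i\in\{\mu_i^{\rm b},\mu_i^{\rm a}\}$ for all $i$. A corner may fail for the trivial reason that it admits no martingale, in which case $V(\mu)=-\infty$. To exclude this, call the market *separated* if $\mu_i^{\rm a}\preceq\mu_{i+1}^{\rm b}$ for all $i<N$.

**Definition 2.1.** A payoff $h\in\mathcal C_L(\mathbb R_+^N)$ *has a side at date $i$* if, in every separated market, (1.1) has a maximizer with $\mu_i\in\{\mu_i^{\rm b},\mu_i^{\rm a}\}$.

We write $h\simeq h'$ if $h-h'$ is a trading gain,
$$(\Delta\bullet x)=\sum_{t=1}^{N-1}\Delta_t(x_{\le t})(x_{t+1}-x_t),$$
with Borel $\Delta_t$. Equivalent payoffs in $\mathcal C_L$ have the same expectation under every martingale measure.

We will use the following duality theorem.

**Theorem 2.2** ([10, Section 3]). *For any market and $h\in\mathcal C_L$, the value $P(h)$ is attained by a martingale measure. It equals the infimum of the cost $\sum_i\big(\mu_i^{\rm a}(\psi_i^{\rm a})-\mu_i^{\rm b}(\psi_i^{\rm b})\big)$ over all convex $\psi_i^{\rm a},\psi_i^{\rm b}\in\mathcal C_L$ and all $\Delta$ such that*
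$$\mathrm{PL}(x):=\sum_i(\psi_i^{\rm a}-\psi_i^{\rm b})(x_i)+(\Delta\bullet x)-h(x)\ge0\quad\text{on }\mathbb R_+^N.$$

## 3 Classification

**Theorem 3.1** (Classification). *A payoff $h\in\mathcal C_L(\mathbb R_+^N)$ has a side at date $i$ if and only if one of the following holds, with $f,g,\psi\in\mathcal C_L$.*

*(a) $h\simeq f(x_{\le i})+g(x_{>i})$, where $f$ is convex in $x_i$.*

*(b) $h\simeq f(x_{<i})+\psi(x_i)+g(x_{>i})$, where $\psi$ is concave.*

*In every separated market, one can take $\mu_i=\mu_i^{\rm a}$ in case (a) and $\mu_i=\mu_i^{\rm b}$ in case (b).*

**Corollary 3.2.** *Some corner attains $P(h)$ in every separated market if and only if $h\simeq\sum_i\psi_i(x_i)$, where each $\psi_i\in\mathcal C_L$ is convex or concave.*

**Remark 3.3.**

(a) If $h$ has a side at some $i<N$, then changing $x_{\le i}$ alters $h$ by a function that is affine in $x_N$. Hence Asian calls, the lookback $\max_t x_t$ and the forward start call $(x_N-x_1)^+$ have no side at any $i<N$.

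(b) The two sides are not symmetric. Convexity in $x_N$ gives a side at date $N$, but concavity does not. For example, the negative of an Asian call with $N\ge2$, which describes its subhedging price, has no side at any date.

(c) When $h$ has no side at date $i$, the proof exhibits this in a finitely supported market with an arbitrarily small spread at date $i$ and no spread at the other dates.

In Sections 3.1 and 3.2, we assume that $h$ has a side at date $i$ and fix $R>x_0$. All martingales there take values in $[0,R]$, so they are absorbed at $0$ and $R$.

### 3.1 Test Markets

**A normal form.** Set $h_N=h$. For $t=N,\dots,1$, let $L_t(x_{<t},\cdot)$ be the affine function that agrees with $h_t(x_{<t},\cdot)$ at $0$ and $R$. Let $\Delta_{t-1}(x_{<t})$ be its slope, and put
$$F_t=h_t-L_t,\qquad h_{t-1}(x_{<t})=L_t(x_{<t},x_{t-1}).$$
Each $F_t$ is continuous and vanishes when $x_t\in\{0,R\}$. For $0\le j\le N$,
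$$h=h_j(x_{\le j})+\sum_{t>j}F_t(x_{\le t})+\sum_{t=j}^{N-1}\Delta_t(x_{\le t})(x_{t+1}-x_t).\tag{3.1}$$
In particular, $\mathbb E[h]=h_0+\sum_t\mathbb E[F_t]$ for every martingale.

**Forced steps.** For $p<z<q$ and $x\in[p,q]$, let
$$\Lambda_{p,z,q}(x)=\min\Big\{\frac{x-p}{z-p},\frac{q-x}{q-z}\Big\}.$$
A law on $\{p,z,q\}$ with mean $x$ is determined by its mass $\tau$ at $z$, and $\tau$ ranges over $[0,\Lambda_{p,z,q}(x)]$. The *$z$-step* is the martingale kernel onto $\{0,z,R\}$ with maximal $\tau$. This is the Kellerer dilation onto that set; see, e.g., [6]. If two consecutive marginals are linked by the $z$-step, maximality forces every martingale with these marginals to use it, conditionally on its whole past.

**The past.** A *history* is a point $\omega\in(0,R)^{i-1}$. Let $u(\omega)$ be its last coordinate, with $u(\omega)=x_0$ if $i=1$. Using the $\omega_t$-step to reach each date $t<i$ gives marginals $\mu_1,\dots,\mu_{i-1}$ that admit exactly one martingale law. Its only unabsorbed path is $\omega$.

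Now let $\omega^1,\omega^2$ be histories that differ only in coordinate $j$. We use the same construction, except that at date $j$ the single unabsorbed path moves to $\{0,\omega^1_j,\omega^2_j,R\}$ and charges both interior points. The martingale law is again unique, and its unabsorbed paths are $\omega^1$ and $\omega^2$.

**The future.** If $i<N$, fix $n\in\{i+1,\dots,N\}$ and $z_{i+2},\dots,z_n\in(0,R)$. Given $\mu_{i+1}$, define the later marginals by the $z_t$-steps up to date $n$, followed by absorption in $\{0,R\}$. All these steps are forced. The conditional expectation of $\sum_{t>i}F_t$ given $X_{\le i+1}=(\omega,x,y)$ is therefore, with $z_{i+1}:=y$,
$$G(\omega,x,y)=\sum_{t=i+1}^{n}F_t(\omega,x,z_{i+1},\dots,z_t)\prod_{s=i+2}^{t}\Lambda_{0,z_s,R}(z_{s-1}).\tag{3.2}$$
This function is continuous and vanishes for $y\in\{0,R\}$. If $i=N$, we set $G=0$ and omit the step to date $i+1$ below.

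**The step from $i$ to $i+1$.** For a history $\omega$, write
$$f_\omega=F_i(\omega,\cdot),\qquad H(x,y)=f_\omega(x)+G(\omega,x,y).$$
For $0\le p<z<q\le R$ and $x\in[p,q]$, define
$$C_{p,q}(x)=\frac{q-x}{q-p}H(x,p)+\frac{x-p}{q-p}H(x,q),$$
$$B_{p,z,q}(x)=H(x,z)-\frac{q-z}{q-p}H(x,p)-\frac{z-p}{q-p}H(x,q).$$
We drop the subscripts when they are clear. Moving from $x$ to $\{p,z,q\}$ with mass $\tau$ at $z$ yields the expected value $C(x)+\tau B(x)$ of $H$. For $\lambda\in\mathbb R$, set
$$\varphi_\lambda=\max_{0\le\tau\le\Lambda}\big(C+\tau(B-\lambda)\big)=C+\Lambda\,(B-\lambda)^+ .\tag{3.3}$$
Note that $C_{0,R}=f_\omega$ and $B_{0,z,R}=G(\omega,\cdot,z)$. When there are two histories, a superscript indicates which one is meant.

**Lemma 3.4.**

*(i) If $\lambda\ge B(\bar x)$ for some $\bar x\in(p,q)$, then $\psi:=\varphi_\lambda$ is convex or concave on $[p,q]$.*

*(ii) Let $\omega^1,\omega^2$ differ in exactly one coordinate, let $(p,q)=(0,R)$, and let $\lambda\ge\max B^2$. Put $\rho(x)=(\varphi^1_\lambda(x)-\varphi^2_\lambda(x))/x$. If $u(\omega^1),u(\omega^2)<v<R$, then*
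$$\psi(x):=\max\{\varphi^1_\lambda(x)-\rho(v)x,\ \varphi^2_\lambda(x)\}$$
*is convex or concave on $[0,R]$.*

*Proof.* Suppose that $\psi$ is neither. By continuity, $(p,q)$ contains a triple of points on which $\psi$ is strictly convex and a triple on which it is strictly concave. We construct a martingale with the past and future described above, using the following finitely supported step to date $i$.

In case (i), the history $\omega$ moves to the six points, $\bar x$, $0$ and $R$, and charges all of them. Call a path *active* if it is unabsorbed at date $i$.

In case (ii), assign each of the six points, and also $R$, to a history that attains the maximum defining $\psi$ there. Both histories attain it at $0$ and at $v$. Since $0<u(\omega^k)<v$, the history $\omega^k$ can move to $0$, $v$ and its assigned points, charging all of them. Call a path *active* if it is unabsorbed at date $i-1$.

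In both cases, an active path at $x$ then moves to $\{p,z,q\}$ with $\tau=\Lambda(x)\mathbf 1_{\{B(x)>\lambda\}}$. Let $\mu$ be the resulting vector of marginals. Some history charges both $0$ and $R$, and some mass in $(p,q)$ moves to $\{p,q\}$. Therefore
$$c_{i-1}<c_i<c_{i+1}\quad\text{on }(p,q),\tag{3.4}$$
where $c_0(k)=(x_0-k)^+$.

Let $\mu'$ differ from $\mu$ only by a redistribution of mass among the six points at date $i$, preserving the mean. Consider any martingale with marginals $\mu'$. Its past and future are forced. Its inactive paths are absorbed, so the active paths have the same law at date $i+1$ as in our construction. In particular, they move to $\{p,z,q\}$, and the average of $\tau$ is fixed. In case (ii), the expectation of $\rho(v)X_i$ on $\omega^1$ is fixed by the martingale property.

By (3.3), the expected payoff is thus at most a constant plus the integral of $\psi(X_i)$ over the active paths. Our construction attains this bound when $\mu'=\mu$. Hence
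$$V(\mu')\le V(\mu)+(\mu_i'-\mu_i)(\psi).\tag{3.5}$$

Define $\mu_i^{\rm b}$ by moving a small mass from the ends of the convex triple to its middle point, preserving the mean. Define $\mu_i^{\rm a}$ by the opposite move on the concave triple. At the other dates, let bid and ask equal $\mu_t$. By (3.4), this market is separated if the masses moved are small. By (3.5), both sides at date $i$ give a value strictly below $V(\mu)\le P(h)$. This contradicts the assumption that $h$ has a side. ∎

The mirror image of (ii) under $x\mapsto R-x$ holds with the same proof. Taking $\lambda$ large in (i) shows that every $C_{p,q}$, and in particular every $f_\omega$, is convex or concave. Each is therefore locally Lipschitz in the interior of its domain and differentiable off a countable set.

### 3.2 Decoupling

We use the following fact repeatedly.

> **(R)** Let $\rho$ be locally Lipschitz on an open set $U\subseteq\mathbb R$, and let $Z$ be a null set. Then almost every value in $\rho(U)$ is taken at a point of $U\setminus Z$ where $\rho'$ exists and is nonzero.

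Indeed, $\rho$ maps null sets to null sets, and the image of $\{\rho'=0\}$ is null.

**Lemma 3.5.** *$G(\omega,x,y)$ does not depend on $x$.*

*Proof.* Fix $\omega$, drop it from the notation, and suppose that some $G(\cdot,z)$ is not constant.

*Step 1.* We show that all the functions $C_{p,q}$ and
$$\Phi_{p,z,q}:=C+\Lambda\,(B-\min_{[p,q]}B)$$
are convex. The function $C+\Lambda B$ equals $C_{p,z}$ on $[p,z]$ and $C_{z,q}$ on $[z,q]$. Hence $B$ is locally Lipschitz on $(p,q)\setminus\{z\}$.

Suppose that $B$ is not constant. By (R), almost every $\lambda\in[\min B,\max B]$ equals $B(x)$ at a point $x\neq z$ where $C$ is differentiable and $B'(x)\ne0$. Then $\varphi_\lambda$ has a convex kink at $x$, so it is convex by Lemma 3.4(i). Letting $\lambda$ tend to $\max B$ and to $\min B$ shows that $C_{p,q}$ and $\Phi_{p,z,q}$ are convex. In particular, $C_{0,R}$ is convex.

If $B$ is constant, then $\Phi_{p,z,q}=C_{p,q}$. In either case, convexity of $C_{p,q}$ implies convexity of $\Phi_{p,z,q}$. This in turn implies convexity of $C_{p,z}$ and $C_{z,q}$, which differ from $\Phi_{p,z,q}$ by affine functions on their domains. Starting from $[0,R]$, we reach every subinterval in at most two steps.

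*Step 2.* We control $H$ on the diagonal. Since $\Phi_{0,y,R}$ and $f_\omega$ are convex, each $H(\cdot,y)$ is locally Lipschitz on $(0,R)$, has one-sided derivatives there, and is differentiable off a countable set. Let $l(z)$ and $r(z)$ be the left and right derivatives of $H(\cdot,z)$ at $z$.

The function $H(\cdot,z)$ dominates the convex function $\Phi_{0,z,R}+\min B_{0,z,R}$, with equality at $z$. Hence $l(z)\le r(z)$. For $0<p<q<R$, convexity of $C_{p,q}$ gives
$$r(p)+\frac{H(p,q)-H(p,p)}{q-p}=C_{p,q}'(p+)\le\frac{H(q,q)-H(p,p)}{q-p}.$$
Thus $r(p)\le (H(q,q)-H(p,q))/(q-p)$, and so $\limsup_{p\uparrow q}r(p)\le l(q)$.

If $l(q)<r(q)$, there are rationals $s<q$ and $a$ such that $r<a$ on $(s,q)$ and $r(q)>a$. The pair $(s,a)$ determines $q$. Therefore $l=r$ off a countable set.

*Step 3.* Fix $y\in(0,R)$. For all but countably many $z\ne y$, the functions $f_\omega$, $H(\cdot,y)$ and $H(\cdot,z)$ are differentiable at $z$. Take such a $z$, and let $p<z<q$ with $p,q\in\{0,y,R\}$. Then $C$ and $B$ are differentiable at $z$, whereas $\Lambda$ has a concave kink there. Convexity of $\Phi_{p,z,q}$ forces $B(z)=\min B$, and hence $B'(z)=0$.

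The choice $(p,q)=(0,R)$ gives $\partial_xG(z,z)=0$. For $(p,q)=(0,y)$ or $(y,R)$, we have $B=G(\cdot,z)-aG(\cdot,y)$ with $a>0$, so $\partial_xG(z,y)=0$. Thus $G(\cdot,y)$ is constant for every $y$, a contradiction. ∎

We may now write $G(\omega,y)$.

**Lemma 3.6.** *For $t>i$, the function $F_t$ does not depend on $x_{\le i}$.*

*Proof.* Let $\omega^1,\omega^2$ differ in one coordinate, and let $\bar u:=\max_k u(\omega^k)<z<R$. Suppose that $\beta:=G(\omega^1,z)-G(\omega^2,z)>0$. After moving $z$ slightly, we may assume that $f_{\omega^1}$ and $f_{\omega^2}$ are differentiable at $z$.

Apply Lemma 3.4(ii) with $\lambda=G(\omega^2,z)$. Then $\varphi^1_\lambda=f_{\omega^1}+\beta\Lambda$ and $\varphi^2_\lambda=f_{\omega^2}$. The function $\rho$ has a concave kink at $z$, so $z$ is not a local minimum of $\rho$. By (R), there is $v\in(\bar u,R)$ such that $\rho(v)<\rho(z)$, $\rho'(v)\ne0$, and $f_{\omega^2}$ is differentiable at $v$. Then
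$$\psi(x)=f_{\omega^2}(x)+x\,(\rho(x)-\rho(v))^+\tag{3.6}$$
has a convex kink at $v$ and a concave kink at $z$. This contradicts Lemma 3.4(ii).

Consequently $G(\cdot,z)$ is constant on the box $\{u(\omega)<z\}$. By the mirror argument it is constant on $\{u(\omega)>z\}$, and by continuity it is constant. This holds for every choice of $n$ and $z_{i+2},\dots,z_n$. The weights in (3.2) are positive, so induction on $n$ proves the claim on the open cube. Continuity extends it to the closed cube. ∎

**Lemma 3.7.** *Either every $f_\omega$ is convex, or $f_\omega$ is concave and does not depend on $\omega$.*

*Proof.* The case $i=1$ is clear. Let $i>1$ and suppose that $f_{\omega^1}$ is not convex. It is then concave, vanishes at $0$ and $R$, and is positive in between. Let $\omega^2$ differ from $\omega^1$ in one coordinate. Apply Lemma 3.4(ii) with $\lambda$ so large that $\varphi_\lambda^k=f_{\omega^k}$ for $k=1,2$.

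Suppose that $\rho(z)\neq0$ for some $z>\max_k u(\omega^k)$. Since $\rho(R)=0$, (R) provides points $v_m\in(z,R)$ with $\rho(v_m)\to0$ at which the corresponding function (3.6) has a convex kink. These functions are convex, and so is their limit $\max\{f_{\omega^1},f_{\omega^2}\}$. This is impossible, because the limit vanishes at the endpoints and is positive inside.

Together with the mirror argument, this shows that $f_{\omega^1}=f_{\omega^2}$ outside the closed interval between $u(\omega^1)$ and $u(\omega^2)$. In particular, $f_{\omega^2}$ is positive somewhere and hence not convex. Changing one coordinate at a time, we find that no $f_\omega$ is convex, so the argument applies to all pairs. As in Lemma 3.6, the map $\omega\mapsto f_\omega(z)$ is constant on both boxes and therefore constant. ∎

### 3.3 Proof of the Classification

*Proof of Theorem 3.1.*

*Step 1: Sufficiency.* Let $\mathbb Q$ be optimal in a separated market. In case (a), keep the law of $X_{\le i}$ and then replace $X_i$ by a martingale dilation with law $\mu_i^{\rm a}$. By Jensen's inequality, this does not lower $\mathbb E[f]$. Continue with any martingale kernel from $\mu_i^{\rm a}$ to $\mu_{i+1}^{\mathbb Q}$, and then with the $\mathbb Q$-law of $X_{>i+1}$ given $X_{i+1}$. This preserves $\mathbb E[g]$.

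In case (b), keep the laws of $X_{<i}$ and $X_{>i}$, and join them in the same way through $\mu_i^{\rm b}$. This does not lower $\mathbb E[\psi(X_i)]$.

*Step 2: Necessity.* Define functions in $\mathcal C_L$, independently of $R$, by
$$g(x_{>i})=h(0,\dots,0,x_{>i}),\qquad f(x_{\le i})=h(x_{\le i},x_i,\dots,x_i)-g(x_i,\dots,x_i).$$
Use (3.1) with $j=i$ for both $h$ and $g$. By Lemma 3.6, the terms $F_t$ with $t>i$ cancel in $h-g$. With the convention $\Delta_N=0$, we obtain on $[0,R]^N$
$$h-g=h_i-h_i(0)-\Delta_i(0)x_i+\sum_{t=i}^{N-1}\tilde\Delta_t(x_{\le t})(x_{t+1}-x_t)$$
for some continuous $\tilde\Delta_t$. Evaluating on paths that are constant from date $i$ onward shows that the first three terms add up to $f$. The $\tilde\Delta_t$ are uniquely determined by $h-g-f$, so they are consistent as $R$ grows. Hence $h\simeq f+g$ on $\mathbb R_+^N$.

For each $R$, the difference $f-F_i$ is affine in $x_i$ on $[0,R]^i$. If $f$ is not convex in $x_i$, the second alternative of Lemma 3.7 therefore holds for all large $R$. Then $\psi:=f(0,\dots,0,\cdot)$ is concave and $f-\psi$ is affine in $x_i$. If $i=1$, this difference is zero. Otherwise it is equivalent to its value at $x_i=x_{i-1}$, which is a function of $x_{<i}$. This gives (b). ∎

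*Proof of Corollary 3.2.* Sufficiency is clear. Conversely, Theorem 3.1 at date $1$ gives $h\simeq\psi_1(x_1)+g(x_{>1})$ with $\psi_1$ convex or concave. Considering markets with $\mu_1^{\rm b}=\mu_1^{\rm a}=\delta_{x_0}$ shows that $g$ satisfies the hypothesis for $N-1$ dates. The claim follows by induction. ∎

## 4 Regular Markets

Theorem 3.1 leaves open whether a corner is optimal in the smooth markets produced by calibration. Throughout this section, the market need not be separated, but we assume *positive spreads*:
$$c_i^{\rm b}<c_i^{\rm a}\quad\text{on }(0,\infty)\text{ for all } i.$$
A vector $\mu$ is *regular* if each $\mu_i$ is atomless with support $\mathbb R_+$, and $c_1<\dots<c_N$ on $(0,\infty)$. Log-normal marginals with strictly increasing total variance are regular.

A *tree* is a finitely supported martingale measure on $(0,\infty)^N$ with spot $x_0$. Given a set $\Gamma$ of paths, $y$ is a *successor* of $\omega$ if $(\omega,y)$ is an initial segment of a path in $\Gamma$.

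**Lemma 4.1.** *Let $h\in\mathcal C_L$, let $\mu$ be a regular corner with $V(\mu)=P(h)$, and let $\mathbb Q$ attain $V(\mu)$. There are functions $\psi_i:(0,\infty)\to\mathbb R$, convex if $\mu_i=\mu_i^{\rm a}$ and concave if $\mu_i=\mu_i^{\rm b}$, and a Borel set $\Gamma\subseteq(0,\infty)^N$ with $\mathbb Q(\Gamma)=1$, such that the following hold.*

*(i) Every finite subset of $\Gamma$ lies in the support of a tree carried by $\Gamma$.*

*(ii) Every tree carried by $\Gamma$ maximizes $\mathbb E[h-\sum_i\psi_i(X_i)]$ among all trees.*

*(iii) For each initial segment $\omega$ of length $N-1$ of a path in $\Gamma$, the function $\gamma_\omega:=h(\omega,\cdot)-\psi_N$ has an affine majorant $\ell_\omega$ that equals $\gamma_\omega$ at all successors of $\omega$.*

*Proof.* See Appendix A. ∎

### 4.1 Asian Options

**Theorem 4.2.** *Let $N\ge2$ and $h=\phi(w_1x_1+\dots+w_Nx_N)$ with all $w_i>0$. Suppose that $\phi\in\mathcal C_L$ is convex and not affine, but is affine on some half-line $[K,\infty)$. Then $V(\mu)<P(h)$ for every regular corner $\mu$.*

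The theorem covers Asian calls and puts with any positive strike, and finite long portfolios of them on the same average.

*Proof.* Suppose that $V(\mu)=P(h)$, and apply Lemma 4.1. Take $K>0$ minimal and write $s=\sum_{i<N}w_ix_i$, so that $\gamma_\omega(y)=\phi(s+w_Ny)-\psi_N(y)$. Regularity implies
$$\mathbb Q\big((X_i-k)(X_{i+1}-k)<0\big)>0\qquad\text{for all }k>0,\ i<N.\tag{4.1}$$

*Step 1: $\psi_N$ is convex and not affine.* Otherwise $\psi_N$ is concave. Each $\gamma_\omega$ is then convex and touches its affine majorant at an interior point, so it is affine. Hence $\phi(s+w_N\,\cdot)$ is affine, and $s\ge K$ holds $\mathbb Q$-a.s. However, $\mathbb E_{\mathbb Q}[s\mid X_1]=X_1\sum_{i<N}w_i$ is less than $K$ with positive probability.

*Step 2: Every $\psi_i$ is convex and not affine.* Suppose that this holds for $\psi_{i+1}$ but that $\psi_i$ is concave. By (4.1), some tree carried by $\Gamma$ strictly crosses a point of $\operatorname{supp}\psi_{i+1}''$ between dates $i$ and $i+1$. Under this tree,
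$$\mathbb E[\psi_{i+1}(X_i)]<\mathbb E[\psi_{i+1}(X_{i+1})],\qquad \mathbb E[\psi_i(X_{i+1})]\le\mathbb E[\psi_i(X_i)].$$
Toss an independent coin. With probability $w_{i+1}/(w_i+w_{i+1})$, replace $X_i$ by $X_{i+1}$. Otherwise, replace $X_{i+1}$ by $X_i$. The result is a tree.

The weighted sum changes by $w_i(X_{i+1}-X_i)$ or by $-w_{i+1}(X_{i+1}-X_i)$, and this change has mean zero given the path. So $\mathbb E[h]$ does not decrease, while $\sum_j\mathbb E[\psi_j(X_j)]$ strictly decreases. This contradicts (ii).

*Step 3: $\psi_N$ is affine near infinity.* Let $x<x'$ be first coordinates of paths in $\Gamma$, with $w_1x\ge K$. Take a tree carried by $\Gamma$ that charges both. On the event $\{X_1\in\{x,x'\}\}$, replace the whole path by the constant equal to the conditional mean of $X_1$ on that event.

This leaves $\mathbb E[h]$ unchanged, because $h$ is affine on $\{w_1x_1\ge K\}$. By Step 2 and Jensen's inequality, no $\mathbb E[\psi_i(X_i)]$ increases, and the last one strictly decreases unless $\psi_N$ is affine on $[x,x']$. Since $x'$ can be arbitrarily large, (ii) shows that $\psi_N$ is affine on a half-line $[k,\infty)$. Take $k$ minimal. By Step 1, $k>0$.

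*Step 4: Crossing $k$ leads to a contradiction.* By (4.1), and since $\mu_{N-1}$ is atomless, some path in $\Gamma$ strictly crosses $k$ in its last step and has $\psi_{N-1}$ differentiable at $x:=x_{N-1}$. By (i), its initial segment $\omega=x_{<N}$ has successors $p,q$ with $p<\min(x,k)$ and $q>\max(x,k)$.

On $[k,\infty)$, the function $\gamma_\omega$ is convex and touches its majorant $\ell_\omega$ at the interior point $q$. Hence $\gamma_\omega=\ell_\omega$ on $[k,\infty)$. It follows that $\phi$ has a constant slope $d_\infty$ to the right of $s+w_Nk$.

Let $d$ be the right derivative of $\phi$ at $s+w_Np$. If $d=d_\infty$, then $\gamma_\omega$ is concave on $[p,\infty)$ and hence equals $\ell_\omega$ there. This makes $\psi_N$ affine on $[p,\infty)$, contrary to the choice of $k$. So $d<d_\infty$.

Let $r\ge q$ and let $|\delta|$ be small. Replace $x$ by $x+\delta$ and then move to $\{p,r\}$. The point $p$ receives probability $\pi_r(\delta)=(r-x-\delta)/(r-p)$. By the subgradient inequality for $\phi$, the conditional expectation of $h-\psi_N(X_N)$ is at least
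$$\ell_\omega(x+\delta)+w_{N-1}\,\delta\,\big(d_\infty-(d_\infty-d)\pi_r(\delta)\big).$$
In a tree carried by $\Gamma$ that charges $\omega$, the corresponding conditional expectation is $\ell_\omega(x)$.

Split the node $\omega$ of such a tree into two halves. Use $(\delta,r)=(\varepsilon,q)$ on one half and $(\delta,r)=(-\varepsilon,2q)$ on the other. The result is a tree. Per unit mass of $\omega$, the objective in (ii) increases by at least
$$\frac{\varepsilon}{2}\,w_{N-1}(d_\infty-d)\big(\pi_{2q}(-\varepsilon)-\pi_q(\varepsilon)\big)-\frac12\big(\psi_{N-1}(x+\varepsilon)+\psi_{N-1}(x-\varepsilon)-2\psi_{N-1}(x)\big).$$
The second term is $o(\varepsilon)$, and $\pi_{2q}(0)>\pi_q(0)$. The increase is therefore positive for small $\varepsilon>0$, contradicting (ii). ∎

The theorem has a consequence for classical MOT.

**Corollary 4.3.** *Let $h$ be as in Theorem 4.2 and let $\mu$ be regular. There is $a>0$ such that for every $\varepsilon\in(0,1]$, some marginals $\mu'$ satisfy*
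$$(1-\varepsilon)\mu_i+\varepsilon\delta_{x_0}\preceq\mu_i'\preceq\mu_i\ \text{ for all }i,\qquad V(\mu')\ge V(\mu)+a\varepsilon.$$
*Moreover, every superhedge whose static profiles are all convex costs at least $V(\mu)+a$ under $\mu$.*

*Proof.* The market $\mu_i^{\rm b}=\delta_{x_0}$, $\mu_i^{\rm a}=\mu_i$ has positive spreads, so $a:=P(h)-V(\mu)>0$. For the first claim, mix optimizers of $V(\mu)$ and $P(h)$ with weights $1-\varepsilon$ and $\varepsilon$. The second claim follows from Theorem 2.2. ∎

Thus the error from pricing at the ask is at least of first order along this family of shrinking spreads.

### 4.2 Forward Start Options

**Theorem 4.4.** *Let $N=2$ and $h=(x_2-x_1)^+$. Let $\mu$ be a regular corner, and let $M$ be the increasing map that pushes $\mu_1$ to $\mu_2$. If $V(\mu)=P(h)$, then $\mu=(\mu_1^{\rm b},\mu_2^{\rm a})$ and $\liminf_{x\to\infty}M(x)/x^2<\infty$.*

*In particular, for Black–Scholes marginals with $0<\sigma_i^{\rm b}<\sigma_i^{\rm a}$, no corner attains $P(h)$ if*
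$$(\sigma_2^{\rm a})^2T_2>4(\sigma_1^{\rm b})^2T_1 .$$

*Proof.* Apply Lemma 4.1. As in Step 1 of the previous proof, $\psi_2$ cannot be concave. So $\psi_2$ is convex and $\mu_2=\mu_2^{\rm a}$.

*Step 1: Structure of the optimizer.* Let $S$ be the set of first coordinates of $\Gamma$ at which $\psi_1$ and $\psi_2$ are differentiable. It has full $\mu_1$-measure and is therefore dense. For $x\in S$, the function $\gamma_x$ has a convex kink at $x$ and cannot touch $\ell_x$ there. We may thus choose successors $p(x)<x<q(x)$. Let $-\theta(x)$ be the slope of $\ell_x$, and put $\pi=(x-p)/(q-p)$. Then
$$\theta(x)\in\partial\psi_2(p(x)),\qquad\theta(x)+1\in\partial\psi_2(q(x)),\qquad 0<\pi(x)\le x/q(x).\tag{4.2}$$

Let $x<x'$ be in $S$, and use primes for quantities at $x'$. The affine function $\ell_x-\ell_{x'}$ is at most $\gamma_x-\gamma_{x'}$ at $p,q$, and at least $\gamma_x-\gamma_{x'}$ at $p',q'$. The difference $\gamma_x-\gamma_{x'}$ takes values in $[0,x'-x]$, vanishes at $p$, and equals $x'-x$ at $q'$. Hence
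$$(\theta'-\theta)(q-p')\le x'-x\le(\theta'-\theta)(q'-p).\tag{4.3}$$
In particular, $\theta$ is strictly increasing. Since (4.2) holds for any choice of successors, no successor of $x$ exceeds $q(x')$. Comparing distribution functions gives $q\ge M$ on $S$.

Let $W(x)$ be the concave envelope of $\gamma_x$, evaluated at $x$. By (ii), the argument for (iii) also applies at date $1$. Thus $W-\psi_1$ has an affine majorant $\ell_0$ that it touches on $S$. For $x\in S$, starting at a nearby point $\xi$ and moving to $\{p(x),q(x)\}$ gives
$$\ell_x(\xi)-(\xi-x)\frac{\xi-p(x)}{q(x)-p(x)}\le W(\xi)\le(\psi_1+\ell_0)(\xi),$$
with equality at $\xi=x$. Differentiating at $\xi=x$ yields
$$(\psi_1+\ell_0)'=-(\theta+\pi)\quad\text{on }S.\tag{4.4}$$

*Step 2: The ask is not optimal at date $1$.* Suppose that $\psi_1$ is convex. By (4.4), $\theta+\pi$ is nonincreasing, so $\pi$ is decreasing. Fix $x'\in S$. For $x<x'$ in $S$, we have $\theta(x)+1>\theta(x)+\pi(x)>\theta(x')$. By (4.2), $q(x)\ge p(x')$, and so
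$$0<\pi(x')\le\pi(x)\le x/p(x').$$
This fails as $x\to0$. Hence $\mu_1=\mu_1^{\rm b}$, and $\psi_1$ is concave.

*Step 3: The growth condition.* Suppose that $M(x)/x^2\to\infty$. For large $x<x'\le3x$ in $S$, (4.3) gives
$$\theta(x')-\theta(x)\le\frac{2x}{M(x)-3x}=o(1/x).$$
Summing along a sequence in $S$ with successive ratios in $[2,3]$ shows that $\theta$ has a finite limit $\theta_\infty$, and that
$$0<e(x):=\theta_\infty-\theta(x)=o(1/x).\tag{4.5}$$
Choose $\hat x\in S$ with $e(\hat x)<1$. By (4.2), $p\le\bar p:=q(\hat x)$ on $S$. By (4.4), $\theta+\pi$ is nondecreasing. Since $\pi(x)\le x/M(x)\to0$, this gives $\pi\le e$.

For $\bar p<x<x'$ in $S$, (4.3) now yields
$$e(x)-e(x')\le\frac{x'-x}{q(x)-\bar p}\le\frac{x'-x}{x-\bar p}\,\pi(x)\le\frac{x'-x}{x-\bar p}\,e(x).$$
Iterating along partitions in $S$ with vanishing mesh shows that $(x-\bar p)e(x)$ is nondecreasing for $x>\bar p$. This contradicts (4.5).

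Finally, log-normal marginals with total variances $v_1<v_2$ have $M(x)$ proportional to $x^{\sqrt{v_2/v_1}}$. Corners with $v_1\ge v_2$ have value $0$ or $-\infty$, which is less than $V(\mu_1^{\rm b},\mu_2^{\rm a})$. This proves the last assertion. ∎

## 5 Examples

We now compare $P(h)$ with the value of the best corner.

### 5.1 Asian Call

**Proposition 5.1.** *For every $A>0$, there are a separated market with $N=2$ and a strike $K$ such that $h=(\frac{x_1+x_2}{2}-K)^+$ satisfies*
$$P(h)\ge A\max_{\text{corners }\mu}V(\mu)>0.$$

*Proof.* By scaling, let $x_0=1$. Fix $\eta\in(0,1/4)$, and set $m=\eta/2$ and $K=(3+\eta)/2$. Let $\mu_1^{\rm b}=\delta_1$. Let $\mu_1^{\rm a}$ be the law on $\{0,1+\eta,1+2\eta\}$ with mean $1$ and mass $m$ at $1+2\eta$. Let $\mu_2^{\rm b}=\mu_2^{\rm a}=\nu$ be its image under the $1$-step onto $\{0,1,2\}$. Then
$$\nu(\{0\})=\nu(\{2\})\ge\frac{\eta}{1+2\eta}\ge m.$$

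The bid corner has value $0$. At the ask corner the coupling is forced, and only the path $(1+2\eta,2)$ pays. Its value is $m\cdot2\eta\cdot\eta/2=m\eta^2$.

Now merge the atoms of $\mu_1^{\rm a}$ at $0$ and $1+\eta$ into their barycenter. The resulting marginal lies between the bid and the ask. Send its atom at $1+2\eta$ to $\{0,2\}$, and send the merged atom to the remainder of $\nu$. This martingale has value at least $m\cdot\frac12\cdot\frac\eta2$. The ratio is therefore at least $1/(4\eta)$. ∎

### 5.2 Forward Start Call

**Proposition 5.2.** *For $h=(x_2-x_1)^+$, every market satisfies $P(h)\le2V(\mu_1^{\rm b},\mu_2^{\rm a})$. The constant $2$ is optimal, even for separated markets and with the best corner on the right-hand side.*

*Proof.* Extend a calibrated martingale $(X_1,X_2)$ to a Markov martingale $(Z,X_1,X_2,Y)$ with $Z\sim\mu_1^{\rm b}$ and $Y\sim\mu_2^{\rm a}$. Since $\mathbb E(Z-X_1)^+=\mathbb E(X_1-Z)^+$, Jensen's inequality gives
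$$\mathbb E(X_2-X_1)^+\le\mathbb E(X_2-Z)^++\mathbb E(X_1-Z)^+\le2\,\mathbb E(Y-Z)^+ .$$

For optimality, let $x_0=1$, $\mu_1^{\rm b}=\delta_1$ and
$$\mu_1^{\rm a}=\mu_2^{\rm b}=\mu_2^{\rm a}=\varepsilon\delta_0+(1-2\varepsilon)\delta_1+\varepsilon\delta_2 .$$
The two corners have values $\varepsilon$ and $0$. Let $X_1=1\pm2\varepsilon$ with equal probabilities, followed by the $1$-step onto $\{0,1,2\}$. This martingale is calibrated and has value $2\varepsilon(1-2\varepsilon)$. Now let $\varepsilon\to0$. ∎

## 6 Conclusion

Choosing a side at each maturity prices a continuous claim correctly in all separated markets only if the claim is, up to trading gains, a sum of convex and concave vanillas. For Asian options, every regular corner falls strictly short of the superhedging price. The optimization over marginals in BAMOT is therefore needed even for standard convex claims.

Two questions remain open here. We do not decide whether $(\mu_1^{\rm b},\mu_2^{\rm a})$ is optimal for the forward start call with Black–Scholes quotes when the variance ratio is at most four; this range includes the numerical example of [10]. We also do not classify discontinuous payoffs.

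## Appendix A Technical Proofs

*Proof of Lemma 4.1.*

*Step 1: Trades on the opposite side vanish.* By Theorem 2.2, there are superhedges $(\psi^{{\rm a},n},\psi^{{\rm b},n},\Delta^n)$ whose costs $C_n$ tend to $V(\mu)$. Write $\psi_i^n=\psi_i^{{\rm a},n}-\psi_i^{{\rm b},n}$. Let $\lambda_i^n$ be the second derivative of the convex profile traded on the side of $\mu_i$, and let $\kappa_i^n$ be that of the other profile. Both are nonnegative Radon measures on $(0,\infty)$. Expanding convex profiles in puts and calls gives
$$C_n-V(\mu)=\mathbb E_{\mathbb Q}[\mathrm{PL}^n]+\sum_i\int(c_i^{\rm a}-c_i^{\rm b})\,d\kappa_i^n .$$
All terms on the right are nonnegative, so each tends to zero. Since spreads are positive, $\kappa_i^n\to0$ on compact subsets of $(0,\infty)$. Along a subsequence, $\mathrm{PL}^n\to0$ holds $\mathbb Q$-a.s.

*Step 2: Local bounds.* Fix $i$ and $k>0$, and let $I\subset(0,\infty)$ be a small compact interval centered at $k$. Modify $\mu_i$ on $I$, preserving mass and mean. If $\mu_i=\mu_i^{\rm a}$, concentrate the mass at its barycenter. If $\mu_i=\mu_i^{\rm b}$, move it to the endpoints of $I$. Call the new vector $\mu'$.

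By regularity, $\mu'$ is increasing in convex order when $I$ is small. Moreover, $|c_i'-c_i|$ is positive in the interior of $I$ and zero elsewhere. Superhedging gives $V(\mu')\le\sum_j\mu_j'(\psi_j^n)$, and we also have $\sum_j\mu_j(\psi_j^n)\le C_n$. Hence
$$\int|c_i'-c_i|\,d(\lambda_i^n-\kappa_i^n)=(\mu_i-\mu_i')(\psi_i^n)\le C_n-V(\mu').$$
Thus the measures $\lambda_i^n$ are locally bounded, uniformly in $n$.

Subtract from each convex profile a supporting line at $x_0$, and let $\tilde\psi_i^n$ be the resulting difference of profiles. Along a further subsequence, $\tilde\psi_i^n$ converges locally uniformly on $(0,\infty)$ to a function $\psi_i$. By Step 1, $\psi_i$ is convex or concave as stated. For every tree $\alpha$,
$$\mathbb E_\alpha\Big[h-\sum_i\tilde\psi_i^n(X_i)\Big]=a_n-\mathbb E_\alpha[\mathrm{PL}^n],\tag{A.1}$$
where $a_n$ does not depend on $\alpha$.

*Step 3: The set $\Gamma$.* Choose Borel transition kernels $\mathbb Q_t(x_{\le t},\cdot)$ of $\mathbb Q$ with mean $x_t$, for $0\le t<N$. Let $\Gamma_N$ consist of the paths in $(0,\infty)^N$ on which $\mathrm{PL}^n\to0$, and on which $x_{t+1}=x_t$ whenever $\mathbb Q_t(x_{\le t},\cdot)$ is a Dirac mass. Recursively, let $\Gamma_t$ consist of those $\omega$ for which $\mathbb Q_t(\omega,\cdot)$ is carried by $\{y\mid(\omega,y)\in\Gamma_{t+1}\}$. Define
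$$\Gamma=\{x\mid x_{\le t}\in\Gamma_t\text{ for }1\le t\le N\}.$$
This is a Borel set of full measure.

Each proper initial segment of a path in $\Gamma$ either has its current value as its only successor, or has successors on both sides of that value. Any finite set of successors is therefore charged by a finitely supported martingale kernel on the successors. This proves (i).

For a tree carried by $\Gamma$, the last term of (A.1) tends to zero. For any other tree, $\mathbb E_\alpha[\mathrm{PL}^n]\ge0$. Subtracting the two identities and passing to the limit proves (ii).

For (iii), take a tree carried by $\Gamma$ that charges $\omega$. By (ii), its kernel at $\omega$ maximizes the integral of $\gamma_\omega$ among finitely supported laws on $(0,\infty)$ with mean $x_{N-1}$. The concave envelope of $\gamma_\omega$ is therefore finite at this interior point and has a supporting line $\ell_\omega$ there. Every maximizing kernel is carried by $\{\gamma_\omega=\ell_\omega\}$. By (i), this set contains all successors of $\omega$. ∎
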